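# Sequencing Limits of Robust Covariance Estimation for Compositional Data, with Sharp Budget Thresholds for Independent Groups of Taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu, Zhang and Zhou (2020) showed that a sparse basis covariance matrix can be estimated from $p$-part compositions at the sub-Gaussian rate when the log-abundances have only four moments. Microbial compositions, however, are seen through finitely many sequencing reads. We determine how many reads this robustness costs. Let the fourth moments be at most $\kappa^2$ and the variances at least $\zeta$, for fixed $0<\zeta<\kappa$, and put $v=\kappa^2-\zeta^2$. Under the sparsity conditions of He et al., their rate is attainable from $n$ specimens of depth $N$ if and only if $\log N\gtrsim(np/\log p)^{1/4}$. The cost stays superpolynomial when the taxa form independent groups of size at most $b$, with $3\le b=o(p^{4/5})$. In that case we find the exact constant. As $p\to\infty$, uniformly consistent entrywise estimation needs a total of $\exp\{(1+o(1))(5vp)^{1/5}\}$ reads. The lower bound holds for every adaptive allocation of reads, and a nonadaptive design with unequal depths attains it. If all specimens have the same depth, the exponent is larger by exactly the factor $(5/4)^{4/5}$. With $B$ reads above the relevant threshold, the minimax entrywise risk for the centered log-ratio covariance matrix is of order $\sqrt b/\log^2B$.

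## 1 Introduction

Sequencing a microbial community reveals the relative abundances of its taxa, whereas ecological questions usually concern absolute abundances. Following Aitchison (1982), a standard target is the basis covariance matrix, the covariance matrix of the log absolute abundances. Friedman and Alm (2012), Fang et al. (2015) and Ban et al. (2015) estimate it under sparsity. Cao, Lin and Li (2019) proved that thresholding the centered log-ratio covariance matrix works for sub-Gaussian log-abundances. He et al. (2020) used a median-of-means (MOM) estimator to obtain the same rate from four moments, motivated by overly abundant taxa. Later work includes the direct estimator of Molstad, Ekvall and Suder (2022) and the precision matrix estimator of Zhang, Wang and Lin (2023).

The theorems of He et al. concern exactly observed compositions. Their application uses read counts, with zeros replaced by 0.5. For sub-Gaussian log-abundances this step is harmless at polynomial depth, but under a moment condition it is not. Suppose one log-abundance takes a large value $H$, an event we call a *bloom*. A taxon of ordinary abundance then receives a fraction of order $e^{-H}$ of the reads. One outlying coordinate thus erases the other coordinates of its specimen, and this becomes more likely as $p$ grows.

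In this article we find how far the fourth-moment theory extends to read counts. With $n$ specimens of depth $N$ and no restriction on dependence, the minimax entrywise risk for the centered log-ratio covariance matrix is of order
$$
\min\Big\{1,\ \sqrt{\frac{\log p}{n}}+\frac{\sqrt p}{\log^2N}\Big\}.
$$

One might hope that the second term is an artifact of allowing uncorrelated taxa to be dependent. Our main result treats taxa that split into unknown independent groups of size at most $b$. It also lets the experimenter choose how to spend a total budget of $B$ reads. The budget needed for uniform consistency is as follows, where $v$ is the fourth-moment bound minus the square of the variance lower bound.

| Dependence | Design | Required $\log B$ |
|---|---|---|
| unrestricted | any | $\gg p^{1/4}$ |
| groups of size $o(p^{4/5})$ | equal depths | $(1+o(1))\,\frac54(4vp)^{1/5}$ |
| groups of size $o(p^{4/5})$ | any, possibly adaptive | $(1+o(1))\,(5vp)^{1/5}$ |

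In the last two rows, insisting on equal depths raises the required budget to the power $(5/4)^{4/5}\approx1.195$. Adaptivity gives no further gain in the leading constant.

The closest earlier work on counts has a different focus. Zhang, Wang and Lin (2023, Section 5) give a perturbation theory for estimated compositions. Cao, Zhang and Li (2020) estimate a low-rank composition matrix under two-sided bounds on the proportions. Zhang, Ntranos and Tse (2020) study a fixed read budget in single-cell experiments and favor shallow sequencing of many cells. Friedman and Alm (2012) observed that dominant taxa aggravate compositional effects. We know of no published lower bound on depth or budget under moment conditions.

Several of our tools are borrowed. Lower bounds by moment matching and polynomial approximation appear in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Dividing a budget evenly among geometric scales is the restart idea of Luby, Sinclair and Zuckerman (1993). The MOM and thresholding steps follow He et al. (2020) and Bickel and Levina (2008). The new ingredients are a least favorable law that defeats adaptive sequencing, and a bound on the selection bias of a richness filter that may discard almost all specimens.

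For a matrix $A$, let $\|A\|_{\max}$, $\|A\|_1$ and $\|A\|_2$ be the largest absolute entry, the largest absolute column sum and the spectral norm. Put $a_+=\max(a,0)$ and $\Pi=I-p^{-1}\mathbf 1\mathbf 1^\top$. A *random sign* is uniform on $\{-1,1\}$. The positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, never depend on $n,p,b,N$ or $B$.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results and Section 5 discusses them. All proofs are in the Appendix.

## 2 Preliminaries

Let $Y\in\mathbb R^p$ be the vector of log-abundances of a specimen, and put
$$
Z_j=e^{Y_j},\qquad S=\sum_jZ_j,\qquad X_j=Z_j/S.
$$
The basis covariance matrix is $\Omega_0=(\omega_{ij})=\operatorname{Cov}(Y)$. The variation matrix $T_0$ has entries $t_{ij}=\operatorname{Var}(Y_i-Y_j)$. The centered log-ratio covariance matrix is
$$
\Gamma_0=(\gamma_{ij})=\Pi\Omega_0\Pi=-\tfrac12\Pi T_0\Pi. \tag{2.1}
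$$
Note that $\|\Pi A\Pi\|_{\max}\le4\|A\|_{\max}$ for every $A$.

**Lemma 2.1** (Cao, Lin and Li, 2019, Proposition 1). $\|\Omega_0-\Gamma_0\|_{\max}\le3p^{-1}\|\Omega_0\|_1$.

This lemma transfers upper bounds from $\Gamma_0$ to $\Omega_0$. For lower bounds we use the identity $t_{ij}=\omega_{ii}+\omega_{jj}-2\omega_{ij}=\gamma_{ii}+\gamma_{jj}-2\gamma_{ij}$. If $\Omega$ and $\Omega'$ have the same diagonal, it gives
$$
\|\Gamma-\Gamma'\|_{\max}\ge\tfrac12\|\Omega-\Omega'\|_{\max}. \tag{2.2}
$$

An unlimited supply of independent specimens is available. Given $Y$, the *reads* of a specimen are independent labels in $\{1,\dots,p\}$ with distribution $X$.

A *design with budget $B$* observes at most $B$ reads, one at a time. Before each read it chooses a specimen, new or already used, from the earlier observations and external randomness. An *equal-depth design* fixes $n$ and $N$ in advance, with $nN\le B$, and takes $N$ reads from each of $n$ specimens. This is the usual multinomial model, since the counts are sufficient for the ordered reads.

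## 3 Robust Covariance Matrix Estimator for Read Counts

First consider $n$ specimens of depth $N$. Fix $\alpha\in(0,1/10]$, and let $\kappa^2$ be a bound on the fourth moments of the $Y_j$.

1. **Screening.** Draw one integer $K$ uniformly from $(p/4,p/2]$. For each specimen, let its richness $R$ be the number of distinct taxa among its first $N_1=\lceil N^{1-3\alpha}\rceil$ reads. Retain the specimen if $R\ge K$. Let $m$ be the number retained.

2. **Zero replacement.** For each retained specimen, let $D_1,\dots,D_p$ be the counts among its other $N-N_1$ reads. Put $\widetilde W=\Pi\,(\log\max\{D_j,1/2\})_{j\le p}$.

3. **Median of means.** Split the retained specimens as evenly as possible into $M=\lceil3\log p\rceil$ batches. Let $\hat\mu_i$ and $\hat\mu_{ij}$ be the medians of the batch means of $\widetilde W_i$ and $\widetilde W_i\widetilde W_j$. The entries of $\hat\Gamma$ are $\hat\mu_{ij}-\hat\mu_i\hat\mu_j$, clipped to $[-4\kappa,4\kappa]$. If $m<M$, put $\hat\Gamma=0$.

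Steps 2 and 3 are those of He et al., apart from the clipping. In Step 1 the random cutoff makes it unlikely that many specimens lie near the cutoff, where a few taxa could decide retention.

For a total budget $B$ we use a *ladder design*. Take $1/\alpha$ to be an integer. For each level $r=1,\dots,1/\alpha-1$, sequence
$$
n_r=\lfloor\alpha B/N^{(r)}\rfloor\ \text{ new specimens at depth }\ N^{(r)}=\lceil B^{r\alpha}\rceil .
$$
Apply Step 1 at every level, and report $\hat\Gamma$ from the first level that retains the most specimens.

Finally, estimate $\Omega_0$ by soft thresholding: $\hat\omega_{ij}=\operatorname{sgn}(\hat\gamma_{ij})(|\hat\gamma_{ij}|-\lambda)_+$.

## 4 Theoretical Analysis

Fix $0<\zeta<\kappa$ and put $v=\kappa^2-\zeta^2$. We use the following conditions.

**Assumption A.** $\max_jEY_j^4\le\kappa^2$.

**Assumption B.** For a fixed $q\in[0,1)$, $\Omega_0\succ0$ and $\max_i\sum_j|\omega_{ij}|^q\le s_0$, with $0^0=0$. Moreover, $4\kappa^q\le s_0=O(p\sqrt{\log p/n})$ and $\log p=o(n)$.

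**Assumption C.** $\min_j\omega_{jj}\ge\zeta$.

**Assumption D.** The coordinates of $Y$ can be partitioned into mutually independent groups of size at most $b$. The partition is unknown.

Assumptions A–C are those of He et al., with their variance bound set to $\kappa$, which Assumption A implies. The lower bound on $s_0$ only leaves room for off-diagonal entries. Assumption D is vacuous when $b=p$.

Let $\mathcal P_b$ be the class of laws satisfying Assumptions A, C and D. For $n$ specimens of depth $N$, define
$$
\mathcal R_b(n,N)=\inf_{\hat\Gamma}\sup_{\mathcal P_b}E\|\hat\Gamma-\Gamma_0\|_{\max},
$$
where estimators may be randomized. Assumption B is needed only in Corollary 4.1.

All our entrywise lower bounds use centered laws whose basis covariance matrices are positive definite with at most two nonzero entries per row. They therefore also hold on the sparse class. They apply to $\Omega_0$ as well as to $\Gamma_0$.

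The first theorem exhibits an error that no number of specimens can remove.

**Theorem 4.1.** Let $3\le b\le p$ and $N\ge1$. There is a number $\eta$ with
$$
c\min\Big\{1,\frac{\sqrt b}{\log^2(Np)}\Big\}\le\eta\le\kappa,
$$
where $c$ depends only on $\kappa$ and $\zeta$, such that the following holds. For every integer $1\le k\le b/3$, there are two centered laws in $\mathcal P_b$ under which the first $N$ reads have exactly the same distribution, and
$$
\|\Omega_+-\Omega_-\|_{\max}\ge\eta/5,\qquad\|\Omega_+-\Omega_-\|_2\ge k\eta/5.
$$
Their basis covariance matrices $\Omega_\pm$ are positive definite and have the same diagonal. Each has at most $2k$ nonzero entries per row, and its off-diagonal entries are at most $\eta$ in absolute value.

Blooms outside a taxon's own group have a different effect: they reduce the effective sample size.

**Theorem 4.2.** For every $\epsilon\in(0,1)$ there are $c,C,p_0$ such that, for $p\ge p_0$, $3\le b\le p$ and all $n,N\geq1$,
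$$
\mathcal R_b(n,N)\ge c\min\Big\{1,\ \sqrt{\frac{\log p}{n}}\exp\Big(\frac{(1-\epsilon)vp}{2\log^4(nNp)}\Big)+\frac{\sqrt b}{\log^2(Np)}\Big\}.
$$
If $N\ge p^C$, the estimator of Section 3, with $\alpha$ small enough in terms of $\epsilon$, satisfies
$$
\sup_{\mathcal P_b}E\|\hat\Gamma-\Gamma_0\|_{\max}\le C\min\Big\{1,\ \sqrt{\frac{\log p}{n}}\exp\Big(\frac{(1+\epsilon)vp}{2\log^4N}\Big)+\frac{\sqrt b}{\log^2N}\Big\}.
$$

When $\log(np)=o(\log N)$, the effective sample size is therefore $n\exp\{-(1+o(1))vp/\log^4N\}$. The case $b=p$ tells us when the rate of He et al. survives sequencing.

**Corollary 4.1.** For large $p$, all $n\ge1$ and all $N\ge2$,
$$
\mathcal R_p(n,N)\asymp\min\Big\{1,\ \sqrt{\frac{\log p}{n}}+\frac{\sqrt p}{\log^2N}\Big\}.
$$
Moreover, as $p\to\infty$, the following statements are equivalent.

(i) For some constant $C$ and all large $p$, some estimator satisfies $\|\hat\Omega-\Omega_0\|_2\le Cs_0(\log p/n)^{(1-q)/2}$ with probability at least $3/4$, uniformly over the laws satisfying Assumptions A–C.

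(ii) $\liminf\,(\log N)/(np/\log p)^{1/4}>0$.

For comparison, suppose that $E\exp(aY_j^2)\le2$ for a fixed $a>0$, and that $N\ge\max(p^4,n^2)$. Then
$$
\Pr(NX_j<\sqrt N)\le\Pr\big(\max_i|Y_i|>\tfrac18\log N\big)\le CN^{-1/2}.
$$
By Lemmas A.1 and A.2, the unscreened estimator then has entrywise risk $O(\sqrt{\log p/n})$. So the two tail conditions give the same rate on exact compositions, but very different sequencing requirements.

We now come to the main result. Let $\mathcal R_b^{\rm ad}(B)$ be the minimax risk over $\mathcal P_b$ when the infimum also runs over all designs with budget $B$. Let $\mathcal R_b^{\rm eq}(B)=\min_{nN\le B}\mathcal R_b(n,N)$. Define
$$
L_{\rm ad}=(5vp)^{1/5},\qquad L_{\rm eq}=\tfrac54(4vp)^{1/5}=(5/4)^{4/5}L_{\rm ad}.
$$

**Theorem 4.3.** Fix $\epsilon\in(0,1)$ and let $\star$ be either ad or eq. For all large $p$ and all $3\le b\le p$,
$$
\mathcal R_b^\star(B)\asymp
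\begin{cases}
1,&\log B\le(1-\epsilon)L_\star,\\[2pt]
\min\{1,\sqrt b/\log^2B\},&\log B\ge(1+\epsilon)L_\star.
\end{cases}
$$
The constants depend only on $\epsilon,\kappa,\zeta$. The upper bound is attained by the ladder design when $\star={\rm ad}$, and by $N=\lceil B^{4/5}\rceil$, $n=\lfloor B/N\rfloor$ when $\star={\rm eq}$.

For bounded $b$, the risk falls from order one to order $p^{-2/5}$ across the threshold.

The two constants have a simple interpretation. Let
$$
\Lambda(u)=\sum_j\Pr(Y_j>u).
$$
Finding one usable specimen at depth $e^u$ costs roughly $e^{u+\Lambda(u)}$ reads. An equal-depth design commits to one value of $u$, at which $\Lambda(u)$ can be as large as $vp/u^4$. This gives $L_{\rm eq}=\min_u(u+vp/u^4)$. To defeat a ladder with budget $e^L$, a law needs $\Lambda(u)\ge(L-u)_+$ at all scales at once. That uses a total fourth moment of $L^5/5$, and only $vp$ is available.

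The threshold $L_{\rm ad}$ also governs support recovery.

**Theorem 4.4.** Fix $\epsilon\in(0,1)$ and let $p\to\infty$.

(i) There are two centered laws in $\mathcal P_2$ with the following properties. The first has independent coordinates. The basis covariance matrix of the second differs from that of the first only in having $\omega_{12}=\omega_{21}=\zeta/2$. For large $p$ and every design with $\log B\le(1-\epsilon)L_{\rm ad}$, the two distributions of the data are within $\exp(-\epsilon L_{\rm ad}/3)$ in total variation.

(ii) Suppose that $3\le b\le p$, $\log B\ge(1+\epsilon)L_{\rm ad}$ and $\sqrt b/\log^2B+b/p=o(\lambda)$. Under the ladder design,
$$
\Pr\{\operatorname{sgn}(\hat\omega_{ij})=\operatorname{sgn}(\omega_{ij})\text{ for all }i,j\}\to1,
$$
uniformly over the laws in $\mathcal P_b$ whose nonzero $\omega_{ij}$ all exceed $2\lambda$ in absolute value.

## 5 Discussion

Our results do not contradict He et al., whose data are exact compositions. They show that weakening sub-Gaussian tails to four moments, which costs nothing in that model, has a superpolynomial cost in reads.

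The difficulty is not confined to specially built laws. Let $Y_3,\dots,Y_p$ be independent Student $t_\nu$ variables, and let $Y_1,Y_2$ be bounded. With $u=p^{1/(\nu+1)}$ we have $\Pr(\max_{j\ge3}Y_j\le u)\le e^{-cu}$. A design fixed in advance with at most $e^{c'u}$ reads, for small $c'$, therefore misses taxa 1 and 2 with probability tending to one.

Our statements are worst-case and asymptotic. We make no numerical claim for a data set with a few dozen genera. We have also not determined the width of the transition window, or whether independent groups can be replaced by a sparse dependency graph.

## Appendix: Proofs of Main Theorems

We begin with five lemmas. The first three serve the upper bounds and the last two the lower bounds.

Since $\zeta\le EY_j^2\le\kappa$, we have $E(Y_j^2-\kappa)_+^2\le\operatorname{Var}(Y_j^2)\le v$. Hence
$$
\Lambda(u)\le\frac{vp}{(u^2-\kappa)^2}\quad(u>\sqrt\kappa),\qquad\int_{\sqrt\kappa}^\infty4u(u^2-\kappa)\Lambda(u)\,du\le vp. \tag{A.1}
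$$
Also $\|\Gamma_0\|_{\max}\le4\kappa$. Clipping therefore never increases the loss, and it bounds the loss by $8\kappa$.

**Lemma A.1.** Let $p\ge3$. Apply the MOM formula of Step 3, without clipping, to $m\ge M$ independent copies of a vector $W$ with $\max_jEW_j^4\le\kappa_1$. Its expected entrywise error for $\operatorname{Cov}(W)$ is at most $C\sqrt{\log p/m}$, where $C$ depends only on $\kappa_1$.

*Proof.* There are at most $p^2$ distinct variables $W_i$ and $W_iW_j$. Each has variance at most $\sigma^2=\max(\kappa_1,1)$. Let $\Delta$ be the largest error of their medians of means.

Each batch has at least $m/(2M)$ members. A batch mean therefore errs by more than $u\sigma\sqrt{2M/m}$ with probability at most $u^{-2}$. For the median to do so, at least half of the batches must. Thus, for $u\geq1$,
$$
\Pr\big(\Delta>u\sigma\sqrt{2M/m}\big)\le p^2(2/u)^M\le(2e/u)^M.
$$
As $M\ge3$, integration gives $E\Delta^2\le CM/m$. The covariance error is at most $(1+2\kappa_1^{1/4})\Delta+\Delta^2$. ∎

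**Lemma A.2.** Let $Y$ have any law with $\max_jEY_j^4\le\kappa_1$, and form $\widetilde W$ as in Step 2 from $N$ reads. Then $\max_jE\widetilde W_j^4\le C$, and for every $\tau\ge1$,
$$
\|\operatorname{Cov}(\widetilde W)-\operatorname{Cov}(\Pi Y)\|_{\max}\le C\Big\{\tau^{-1}+\max_j\Pr(NX_j<\tau)\Big\}^{1/2}.
$$
Here $C$ depends only on $\kappa_1$.

*Proof.* Put $\mu_j=NX_j$ and $\xi_j=\log\max(D_j,1/2)-\log\max(\mu_j,1)$. We claim that
$$
E(\xi_j^4\mid Y)\le C/\max(\mu_j,1)^2. \tag{A.2}
$$
If $\mu_j\le1$, this follows from $\xi_j^4\le C(1+D_j)$. Suppose $\mu_j>1$. On $\{D_j\ge\mu_j/2\}$ we have $|\xi_j|\le2|D_j-\mu_j|/\mu_j$, and the fourth central moment of $D_j$ is at most $4\mu_j^2$. The complement has conditional probability at most $e^{-\mu_j/8}$, and there $|\xi_j|\le\log(2\mu_j)$. This proves (A.2).

With $U=\log(S/N)$,
$$
\widetilde W_i-\widetilde W_j=\max(Y_i,U)-\max(Y_j,U)+\xi_i-\xi_j.
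$$
The absolute value is at most $|Y_i-Y_j|+|\xi_i|+|\xi_j|$, so this difference has a bounded fourth moment. Averaging over $j$ gives the same for $\widetilde W_i$.

On the event $O=\{\mu_i\ge\tau,\ \mu_j\ge\tau\}$, the difference equals $Y_i-Y_j+\xi_i-\xi_j$. Apply (A.2) on $O$ and the Cauchy–Schwarz inequality on $O^c$. The first two moments of $\widetilde W_i-\widetilde W_j$ and of $Y_i-Y_j$ then differ by at most $C\tau^{-1/2}+C\Pr(O^c)^{1/2}$. The same holds for the variances, and (2.1) completes the proof. ∎

**Lemma A.3.** Fix $\alpha\in(0,1/10]$. There are $C,\delta_0,p_0$, depending only on $\alpha$ and $\kappa$, with the following property. Let the law belong to $\mathcal P_b$, let $p\ge p_0$ and $N^\alpha\ge p^4$, and put $\ell=\log N$. Suppose that $\delta=b/\ell^4\le\delta_0$.

(i) For every integer $k\le p/2$,
$$
f(k):=\Pr(R\ge k)\ge\tfrac12\exp\{-(1+\alpha)\Lambda((1-5\alpha)\ell)\}.
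$$

(ii) There is a function $g\ge0$ with $Eg(K)\le C\delta$ such that, given $K$ and the set of retained specimens, the expectation of $\|\hat\Gamma-\Gamma_0\|_{\max}$ is at most
$$
C\Big\{\sqrt{\frac{\log p}{m+1}}+\sqrt{\delta+g(K)}\Big\}.
$$

*Proof.* We use repeatedly that $N^{-c}\le C\ell^{-4}\le C\delta$ for every fixed $c>0$.

**Step I: the retention probability.** Let $\mathcal E=\{\max_jY_j\le(1-5\alpha)\ell\}$. This is an intersection of independent events, one per group, each of probability at least $1-C\delta$. For small $\delta_0$ it follows that
$$
\Pr(\mathcal E)\ge\exp\{-(1+\alpha)\Lambda((1-5\alpha)\ell)\},\qquad\Pr(Y_j<-\alpha\ell\mid\mathcal E)\le C\ell^{-4}.
$$
On $\mathcal E\cap\{Y_j\ge-\alpha\ell\}$ we have $N_1X_j\ge N^\alpha/p\ge N^{3\alpha/4}$. So, given $\mathcal E$, the screening reads miss each taxon with probability at most $C\ell^{-4}$. By Markov's inequality,
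$$
\Pr(R\ge p/2\mid\mathcal E)\ge1-C\ell^{-4}. \tag{A.3}
$$
This proves (i). It also gives
$$
f(k)\ge\exp(-Cp/\ell^4)\qquad(k\le p/2). \tag{A.4}
$$

Define $g(k)=\log\{f(k-2b)/f(k)\}$, where $f=1$ at nonpositive arguments. This is a sum of $2b$ consecutive nonnegative increments of $-\log f$. Each increment occurs in at most $2b$ of the $g(k)$, and $K$ is uniform on at least $p/8$ integers. Therefore
$$
Eg(K)\le\frac{16b}{p}\log\frac1{f(\lfloor p/2\rfloor)}\le C\delta.
$$

**Step II: the selection bias.** Fix $k\in(p/4,p/2]$ and taxa $i,j$, possibly equal. Let $A$ be the union of their groups, so $|A|\le2b$. We claim that
$$
\Pr(R\ge k\mid Y_A)\le(1+C\delta)f(k-2b). \tag{A.5}
$$
This is trivial if $k\le2b$. Assume $k>2b$, so that $A^c$ is nonempty.

Generate the screening reads in two stages. First draw $N_1$ reads from the subcomposition on $A^c$, and let $R'$ be their richness. Then replace each read, independently with probability $X_A=\sum_{a\in A}X_a$, by a read from the subcomposition on $A$.

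The event $\mathcal F=\{R'\ge k-2b\}$ is independent of $Y_A$, and $R\le R'+2b$. Hence the left side of (A.5) is at most $\Pr(\mathcal F)$.

Let $\mathcal G=\{\max_{a\in A}Y_a\le\alpha\ell\}$, so that $\Pr(\mathcal G)\ge1-C\delta$. On $\mathcal G\cap\mathcal E^c$ we have $X_A\le pN^{6\alpha-1}$. Mark the first occurrence of each taxon in the first stage. Given $Y$ in this event and the first-stage reads, the probability that some marked read is replaced is at most $p^2N^{6\alpha-1}\le N^{-1/3}$. If none is replaced, then $R\ge R'$. Together with (A.3), this gives
$$
\begin{aligned}
\Pr(\mathcal F)\Pr(\mathcal G)&\le\Pr(\mathcal F\cap\mathcal G\cap\mathcal E^c)+\Pr(\mathcal E)\\
&\le(1+C\delta)\{\Pr(\mathcal E^c,\ R\ge k-2b)+\Pr(\mathcal E,\ R\ge k)\}\\
&\le(1+C\delta)f(k-2b).
\end{aligned}
$$
This proves (A.5).

If $g(k)>1$, statement (ii) holds by clipping, so assume $g(k)\le1$. Let $\widetilde P$ be the law conditional on $R\ge k$. By (A.5), the law of $(Y_i,Y_j)$ under $\widetilde P$ has a density
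$$
w\le1+C(\delta+g(k))
$$
with respect to its original law. Fourth moments thus remain bounded under $\widetilde P$. Moreover, $E(w-1)^2=Ew^2-1\le C(\delta+g(k))$. Applying the Cauchy–Schwarz inequality to $Y_i$ and $Y_iY_j$ yields
$$
\|\operatorname{Cov}_{\widetilde P}(\Pi Y)-\Gamma_0\|_{\max}\le C\sqrt{\delta+g(k)}. \tag{A.6}
$$

**Step III: retained specimens have enough reads.** Call taxon $j$ *high* if $Y_j>\alpha\ell/2$. Fourth moments are bounded under $\widetilde P$. By Markov's inequality, more than $p/8$ taxa are high with $\widetilde P$-probability at most $C\ell^{-4}$.

Suppose that at most $p/8$ taxa are high and that $S>N^{1-2\alpha}$. Retention then requires more than $p/8$ screening reads from taxa that are not high. Given $Y$, the number of such reads is binomial with mean at most $2pN^{-\alpha/2}\le2N^{-\alpha/4}<1$. So retention has conditional probability at most $(2N^{-\alpha/4})^{p/8}$. After division by the bound (A.4), this is still at most $CN^{-\alpha/4}$. Hence
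$$
\widetilde P(S>N^{1-2\alpha})\le C\delta.
$$
Since $N-N_1\ge N/2$ and $\widetilde P(Y_j<-\alpha\ell)\le C\delta$, we obtain
$$
\max_j\widetilde P\{(N-N_1)X_j<N^\alpha/2\}\le C\delta. \tag{A.7}
$$

**Step IV: conclusion.** Given $K=k$ and the retained set, the retained specimens are independent with law $\widetilde P$. Given $Y$, their remaining reads are independent of the screening reads. Combine Lemma A.2 with $\tau=N^\alpha/2$, the bounds (A.6) and (A.7), and Lemma A.1. This proves (ii) for $m\ge M$. For $m<M$ it holds because the loss is bounded. ∎

Given $K$, the number $m$ is binomial with parameters $n$ and $f(K)$. Hence $E\{(m+1)^{-1}\mid K\}\le1/(nf(K))$, and part (i) gives
$$
E(m+1)^{-1/2}\le\sqrt{2/n}\,\exp\{\tfrac12(1+\alpha)\Lambda((1-5\alpha)\ell)\}. \tag{A.8}
$$

**Lemma A.4.** For every $\epsilon\in(0,1)$ there is $\beta_0>0$ with the following property. Let $U\ge0$ satisfy $EU^4\le(1-\epsilon)v$ and $\beta=\Pr(U>0)\le\beta_0$. Then there is a variable $Y$, called a *padding* of $U$, such that $Y=U$ on $\{U>0\}$, $|Y|\le2\sqrt\zeta$ on $\{U=0\}$, and
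$$
EY=0,\qquad EY^2\ge\zeta,\qquad EY^4\le\kappa^2.
$$

*Proof.* On $\{U=0\}$ put $Y=\xi\sqrt{\zeta/(1-\beta)}-EU/(1-\beta)$, where $\xi$ is an independent random sign. The first two moment conditions are immediate. Since $EU\le v^{1/4}\beta^{3/4}$, we have $|Y|\le\sqrt\zeta+o(1)$ on $\{U=0\}$ as $\beta\to0$. Thus $EY^4\le(1-\epsilon)v+\zeta^2+o(1)$. ∎

**Lemma A.5.** Let $\mathcal S\subset(0,\bar s]$ be finite and nonempty, and put $d=N|\mathcal S|$. There are random variables $G\in[d\bar s,4d^3\bar s]$ and $\sigma\in\{-1,1\}$ such that $\rho=E\sigma\ge1/9$ and
$$
E\Big[\frac{\sigma G^a}{(G+s)^N}\Big]=\rho\,I(a=N)\qquad(s\in\mathcal S,\ a=0,\dots,N).
$$

*Proof.* Put $x_0=1/(d\bar s)$ and $\mathcal I=[x_0/(4d^2),x_0]$. Recall Chebyshev's extremal inequality: a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $(t+\sqrt{t^2-1})^d$ at $\pm t$, for $t>1$. After an affine change of variable, every polynomial $P$ of degree at most $d$ satisfies
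$$
|P(0)|\le\Big(\frac{2d+1}{2d-1}\Big)^d\max_{\mathcal I}|P|\le3\max_{\mathcal I}|P|.
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_0$ on $\mathcal I$, of total variation norm at most 3, with $\int P\,d\nu_0=P(0)$ for all such $P$.

Let $Q(x)=\prod_{s\in\mathcal S}(1+sx)^N$, which has degree $d$ and lies in $[1,e]$ on $\mathcal I$. The measure $d\nu=Q\,d\nu_0$ has total mass 1 and norm at most 9. Draw $x$ from $|\nu|/\|\nu\|$, let $\sigma$ be the sign of $\nu$ at $x$, and put $G=1/x$. Then $\rho=1/\|\nu\|$. Finally,
$$
Q(x)\frac{G^a}{(G+s)^N}=\frac{Q(x)x^{N-a}}{(1+sx)^N}
$$
is a polynomial of degree at most $d$, whose value at zero is $I(a=N)$. ∎

### Proof of Theorem 4.1

Put $\ell=\log(Np)$ and
$$
h=\max\{\sqrt\zeta,\ \ell b^{-1/4}\},\qquad\pi=c_0\min\{1,b/\ell^4\},\qquad\eta=\pi h^2,
$$
where $c_0\le1/4$ is a small constant. Then $\eta$ has the stated lower bound. Also $\pi h^4\le c_0\max(\zeta^2,1)\le v$, which implies $\eta\le\kappa$.

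Divide the first $b$ taxa into two sets $A_1,A_2$ of size $k$ and a set $A_3$ of size at least $b/3$. For $\theta=\pm1$, define $Y$ as follows. Start from $p$ independent random signs multiplied by $\sqrt\zeta$. Independently draw $J$ uniformly from $A_3$, a random sign $\xi$, and a pair $(G,\sigma)$ specified below.

- With probability $\pi$, set $Y_J=\log G$, set the coordinates in $A_1$ to $h\xi$, and set those in $A_2$ to $\theta\sigma h\xi$.
- With probability $\pi$, set $Y_J=-\log G$ and change nothing else.
- With probability $1-2\pi$, change nothing.

In the first case, $\sum_{j\ne J}Z_j$ lies in a fixed set $\mathcal S$ of at most $3p$ values, all at most $\bar s=pe^h$. Take $(G,\sigma)$ from Lemma A.5 for this set. Then $\sqrt\zeta\le\log G\le C\ell$, where $C$ does not depend on $c_0$.

Both laws are centered and satisfy Assumption D. Assumption C holds because $|Y_j|\ge\sqrt\zeta$. The fourth moments are at most $\zeta^2+\max\{\pi h^4,\ 6\pi(C\ell)^4/b\}$, which is at most $\kappa^2$ for small $c_0$.

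The off-diagonal covariances equal $\eta$ within $A_1$ and within $A_2$, equal $\theta\rho\eta$ between these two sets, and vanish elsewhere. The diagonal does not depend on $\theta$, and $\Omega_\theta\succeq(1-2\pi)\zeta I$. Since $2\rho>1/5$, the claims about $\Omega_\pm$ follow.

It remains to compare the reads. Only the first case depends on $\theta$. Fix $J$ and a sequence of $N$ reads, of which $a$ equal $J$. Let $\phi_\pm(G)$ be the probability of this sequence in the first case, given $G$ and $\theta\sigma=\pm1$.

Each $\phi_\pm$ is a linear combination of the functions $G^a/(G+s)^N$ with $s\in\mathcal S$. When $a=N$, its coefficients sum to one. Lemma A.5 gives $E\{\sigma\phi_\pm(G)\}=\rho I(a=N)$. The difference between the two probabilities of the sequence is therefore
$$
E\{\phi_\sigma(G)-\phi_{-\sigma}(G)\}=E[\sigma\{\phi_+(G)-\phi_-(G)\}]=0.\qquad∎
$$

### Proof of Theorem 4.2

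**Step I: upper bound.** If $b/\log^4N>\delta_0$, the bound follows from clipping. Otherwise apply Lemma A.3(ii), Jensen's inequality and (A.8). By (A.1), for small $\alpha$ and large $N$,
$$
(1+\alpha)\Lambda((1-5\alpha)\log N)\le(1+\epsilon)vp/\log^4N.
$$
The condition $N^\alpha\ge p^4$ holds when $N\ge p^{4/\alpha}$.

**Step II: lower bound.** The term containing $\sqrt b$ follows from Theorem 4.1 with $k=1$ and from (2.2).

For the other term, let $J=\lfloor\sqrt p\rfloor$ and $H=\log(nNp)$. The first $2J$ taxa form independent test pairs, whose coordinates are $\sqrt\zeta$ times random signs. Under hypothesis $r\in\{1,\dots,J\}$, pair $r$ has correlation $\theta$ and the other pairs have correlation zero.

The remaining background taxa are independent paddings of a variable equal to $H$ with probability $\beta=(1-\epsilon/2)v/H^4$, and to zero otherwise. For large $p$, Lemma A.4 applies and all these laws lie in $\mathcal P_2$. A specimen has no bloom of height $H$ with probability
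$$
q_0=(1-\beta)^{p-2J}\le\exp\{-(1-\epsilon)vp/H^4\}.
$$

Consider an oracle that reveals the background of every specimen, and also reveals the test coordinates of specimens with no bloom. The probability that any read from a blooming specimen hits a test taxon is at most
$$
nN\cdot2Je^{\sqrt\zeta-H}=O(p^{-1/2}).
$$
So, under every hypothesis, the reads can be simulated from the oracle's data with total variation error $o(1)$, by deleting the test taxa from the blooming specimens.

The Kullback–Leibler divergence of the oracle's data from the case $\theta=0$ is at most $nq_0\theta^2$. Choose $\theta^2=\min\{1/4,(\log J)/(4nq_0)\}$. By Fano's inequality, every test based on the reads has average error probability at least $3/4-o(1)$. The basis covariance matrices are $\zeta\theta$ apart in $\|\cdot\|_{\max}$. By (2.2), the risk is at least $c\theta$. ∎

### Proof of Corollary 4.1

Apply Theorem 4.2 with $b=p$ and $\epsilon=1/2$. If $\log^4N\ge p$, the exponential factor in the upper bound is bounded, and $N\ge p^C$ for large $p$. Otherwise the claimed order is one, which the zero estimator attains. For the lower bound, $\log(Np)\le2\log N$ if $N\ge p$, while $\sqrt p/\log^2(Np)\ge1$ if $N<p$ and $p$ is large. This proves the first statement.

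Assume (ii). Assumption B gives $\|\Omega_0\|_1\le\kappa^{1-q}s_0$. By Lemma 2.1 and Markov's inequality,
$$
\|\hat\Gamma-\Omega_0\|_{\max}\le\lambda:=C\sqrt{\log p/n}
$$
with probability at least $3/4$. On this event $|\hat\omega_{ij}-\omega_{ij}|\le\min(|\omega_{ij}|,2\lambda)$. Hence $\|\hat\Omega-\Omega_0\|_2\le\|\hat\Omega-\Omega_0\|_1\le s_0(2\lambda)^{1-q}$, which is (i).

Now suppose (ii) fails. Along a subsequence, the number $\eta$ of Theorem 4.1 with $b=p$ satisfies $\eta/\sqrt{\log p/n}\to\infty$. Take
$$
k=\big\lfloor\min\{s_0/(4\eta^q),\ p/3\}\big\rfloor\ge1.
$$
Both laws satisfy Assumption B, because $\kappa^q+2k\eta^q\le s_0$. Their spectral distance is at least $c\min(s_0\eta^{1-q},p\eta)$. Since $s_0=O(p\sqrt{\log p/n})$, this is of larger order than $s_0(\log p/n)^{(1-q)/2}$. The data have the same distribution under both laws, so (i) fails. ∎

### Proof of Theorem 4.3

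Write $L=\log B$. Below the thresholds, the upper bound holds because the loss is bounded. Above them, the lower bound follows from Theorem 4.1 with $N=B$ and $k=1$. Indeed, no design takes more than $B$ reads from one specimen, and $\log(Bp)\le2L$. Four statements remain.

**Step I: the ladder design succeeds when $L\ge(1+\epsilon)L_{\rm ad}$.** Choose $\alpha$ so small that
$$
a_\alpha:=\frac{(1-5\alpha)^4(1-2\alpha)^5}{1+\alpha}>(1+\epsilon)^{-5}.
$$
We claim that, for large $p$, every law in $\mathcal P_b$ has a level $r$ with
$$
(1+\alpha)\Lambda((1-5\alpha)r\alpha L)\le\{1-(r+1)\alpha\}L. \tag{A.9}
$$

Suppose not. For $0<x\le(1-2\alpha)L$, take $r=\lceil x/(\alpha L)\rceil$. Since $\Lambda$ is nonincreasing,
$$
(1+\alpha)\Lambda((1-5\alpha)x)\ge(1-2\alpha)L-x.
$$
Insert this in the integral in (A.1), and use $\int_0^t4x^3(t-x)\,dx=t^5/5$. We obtain $vp\ge a_\alpha L^5/5-CL^3$. For large $p$ this contradicts $L^5\ge5(1+\epsilon)^5vp$, which proves the claim.

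If $b/(\alpha L)^4>\delta_0$, the required risk bound follows from clipping. Otherwise Lemma A.3 applies at every level for large $p$. Let $m_r$ be the number retained at level $r$. We have $n_r\ge\alpha B^{1-r\alpha}/4$. At a level satisfying (A.9), inequality (A.8) therefore gives
$$
E(m_r+1)^{-1/2}\le CB^{-\alpha/2}.
$$

Condition on the cutoffs and the retained sets at all levels. These determine the reported level, so Lemma A.3(ii) applies to it. That level has the largest $m_r$, and its bias term is at most the sum of the bias terms of all levels. There are fewer than $1/\alpha$ levels. Taking expectations gives
$$
E\|\hat\Gamma-\Gamma_0\|_{\max}\le C\sqrt{\log p}\,B^{-\alpha/2}+C\sqrt b/L^2\le C\sqrt b/L^2.
$$

**Step II: every design fails when $L\le(1-\epsilon)L_{\rm ad}$.** Put $H=(1-\epsilon/2)L_{\rm ad}$. Let $E_3,\dots,E_p$ be independent standard exponential variables, and define
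$$
Y_j^*=H-(p-2)E_j,\qquad V=\max_{j\ge3}Y_j^*.
$$
The density of $Y_j^*$ is at most $1/(p-2)$. Hence $\Pr(Y_j^*>0)\to0$, and for large $p$,
$$
E(Y_j^*)_+^4\le\frac{H^5}{5(p-2)}\le(1-\epsilon/2)v.
$$
For $j\ge3$, let $Y_j$ be independent paddings of $(Y_j^*)_+$. Independently, let $(Y_1,Y_2)$ be $\sqrt\zeta$ times a pair of random signs with correlation $\theta\in\{0,1/2\}$. Both laws lie in $\mathcal P_2$.

Define ideal abundances $Z^*=(0,0,e^{Y_3^*},\dots,e^{Y_p^*})$, and let $X^*$ be their composition. By the memoryless property, $H-V$ is standard exponential and is independent of $(Y_j^*-V)_{j\ge3}$. In particular, $X^*$ is independent of $V$.

Each coordinate of $Z-Z^*$ is at most $e^{2\sqrt\zeta}$ in absolute value. Therefore
$$
d_{\rm TV}(X,X^*)\le\min\Big\{1,\frac{\sum_j|Z_j-Z_j^*|}{\sum_jZ_j^*}\Big\}\le Cp\min(1,e^{-V}). \tag{A.10}
$$
Direct integration gives $E\min(1,e^{-V})=(H+1)e^{-H}$.

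Now run any design on ideal reads, drawn from the compositions $X^*$. At each step, couple the ideal read maximally with a real read from the same specimen, conditionally on all abundances. The real and ideal experiments agree until the first mismatch.

Given all abundances, the law of the ideal run depends only on the compositions $X^*$. The specimen chosen at any step of that run is thus independent of the values of $V$ of all specimens. By (A.10), each step has a mismatch with probability at most $Cp(H+1)e^{-H}$.

The ideal experiment does not depend on $\theta$. For large $p$, the total variation distance between the two real experiments is consequently at most
$$
2CBp(H+1)e^{-H}\le\exp(-\epsilon L_{\rm ad}/3). \tag{A.11}
$$
The two values of $\omega_{12}$ differ by $\zeta/2$. Le Cam's two-point bound and (2.2) give $\mathcal R_b^{\rm ad}(B)\ge c$.

**Step III: equal depths succeed when $L\ge(1+\epsilon)L_{\rm eq}$.** Take $N=\lceil B^{4/5}\rceil$ and $n=\lfloor B/N\rfloor\ge B^{1/5}/4$. Since $L_{\rm eq}^5=5(5/4)^4vp$,
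$$
\frac{(1+\epsilon)vp}{\log^4N}\le(1+\epsilon)\frac L5\Big(\frac{L_{\rm eq}}L\Big)^5\le\frac{L}{5(1+\epsilon)^4}.
$$
The first term in the upper bound of Theorem 4.2 is then at most $C\sqrt{\log p}\,B^{-c}\le C/L^2$.

**Step IV: equal depths fail when $L\le(1-\epsilon)L_{\rm eq}$.** Fix any $n,N$ with $nN\le B$. Put
$$
H=\log N+\epsilon L_{\rm eq}/4,\qquad\beta=(1-\epsilon/4)v/H^4.
$$
Let $Y_3,\dots,Y_p$ be independent paddings of a variable equal to $H$ with probability $\beta$, and to zero otherwise. Because $L_{\rm eq}=\min_{u>0}(u+vp/u^4)$, for large $p$ we have
$$
(p-2)\beta\ge(1-\epsilon/2)(L_{\rm eq}-H)\ge\log n+\epsilon L_{\rm eq}/4.
$$
So all $n$ specimens contain a bloom, except with probability at most $e^{-\epsilon L_{\rm eq}/4}$.

Taxa 1 and 2 may still receive some reads, so we match their moments. Let $d=\lceil4/\epsilon\rceil$, and let $\mu$ be the uniform distribution on $\{y:\sqrt\zeta\le|y|\le\sqrt\kappa\}$. Let $\psi$ be the residual of the function $y$ after projection in $L^2(\mu)$ onto $1,e^y,\dots,e^{dy}$. It is bounded, and it is nonzero by linear independence.

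For $\theta\in\{0,1/2\}$, let $(Y_1,Y_2)$ be independent of the other taxa, with density
$$
1+\theta\,\psi(y_1)\psi(y_2)/\|\psi\|_\infty^2
$$
with respect to $\mu\otimes\mu$. Both marginals are $\mu$, so both laws lie in $\mathcal P_2$. The mixed moments of $(Z_1,Z_2)$ of total degree at most $d$ do not depend on $\theta$. On the other hand,
$$
\omega_{12}=\theta\|\psi\|_{L^2(\mu)}^4/\|\psi\|_\infty^2.
$$
The two values of $\omega_{12}$ thus differ by a positive constant that depends only on $\epsilon,\kappa,\zeta$.

Condition on a background that contains a bloom, so that $S'=\sum_{j\ge3}Z_j\ge e^H$. Put $x_i=Z_i/S'$ and $x=x_1+x_2$. Then $2Nx\le Ce^{-\epsilon L_{\rm eq}/4}<1$ for large $p$. Given $(Z_1,Z_2)$, the counts of taxa 1 and 2 equal $(a_1,a_2)$ with probability
$$
\frac{N!}{a_1!\,a_2!\,(N-a_1-a_2)!}\,x_1^{a_1}x_2^{a_2}(1+x)^{-N}.
$$
Given these two counts, the rest of the data has a law that does not depend on $(Z_1,Z_2)$.

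Expand the probabilities as power series in $(x_1,x_2)$. Terms of degree at most $d$ have the same expectation under both laws. The absolute values of the terms of degree $t$, summed over $(a_1,a_2)$, total at most $c_tx^t$, where $\sum_tc_tx^t=\{(1+x)/(1-x)\}^N$. Moreover,
$$
\sum_{t>d}c_tx^t\le(2Nx)^{d+1}\Big(\frac{2N+1}{2N-1}\Big)^N\le Ce^{-(d+1)\epsilon L_{\rm eq}/4}.
$$
We have $n\le e^{L_{\rm eq}}$ and $(d+1)\epsilon/4>1$. The total variation distance between the two full experiments therefore tends to zero, uniformly over $nN\le B$. Le Cam's bound and (2.2) give $\mathcal R_b^{\rm eq}(B)\ge c$. ∎

### Proof of Theorem 4.4

Part (i) is (A.11), for the two laws in Step II of the preceding proof.

For (ii), Assumption D gives $\|\Omega_0\|_1\le\kappa b$. By Theorem 4.3, Lemma 2.1 and Markov's inequality, $\|\hat\Gamma-\Omega_0\|_{\max}\le\lambda$ with probability tending to one, uniformly over $\mathcal P_b$. On this event, soft thresholding sets every null entry to zero and preserves the sign of every entry larger than $2\lambda$ in absolute value. ∎
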